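\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Av}{\overline{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Can Gaussian Sketching Accelerate Motzkin's Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian sketched Motzkin method of Rebrova and Needell projects onto the most violated of $s$ random combinations of the equations of a linear system. Its stated guarantee improves on the randomized Kaczmarz rate by a factor of order $\log s$, for every matrix. We determine the true factor, with its leading constant, for sufficiently ill-conditioned matrices of large stable rank. When $\log s$ is much larger than the stable rank, we also assume that singular values comparable to the largest one carry a fixed share of the Frobenius norm. Under these assumptions, after a short transient, the iterates follow gradient flow at a speed given by one scalar equation in the singular values. For large $s$, the gain is about $2\log s$ while $\log s$ is small compared with the stable rank, and then it saturates at twice the stable rank. In particular, the logarithmic guarantee does not hold for all $s$, even as a statement about the long-run rate.
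\end{abstract}

\section{Introduction}

Consider a consistent linear system
\begin{equation}\label{system}
Ax=b,
\end{equation}
where the $m\times n$ matrix $A$ has full column rank, and denote its solution by $x_*$. The Kaczmarz method approaches $x_*$ by projecting onto one equation at a time. Strohmer and Vershynin \cite{SV} proved that, with a suitable random choice of the equations,
\[
\E\|x_k-x_*\|^2\le\Big(1-\frac1{\tilde\kappa}\Big)^k\|x_0-x_*\|^2,\qquad \tilde\kappa=\frac{\|A\|_F^2}{\lambda_n}.
\]
Throughout, $\lambda_1\ge\dots\ge\lambda_n>0$ are the eigenvalues of $A^\top A$, and $\|\cdot\|$ is the Euclidean or operator norm. The stable ranks of $A$ and of $A^\top A$ are
\[
T=\sum_i\lambda_i/\lambda_1,\qquad F=\sum_i\lambda_i^2/\lambda_1^2 .
\]

Motzkin's method \cite{Ag,MS} uses the most violated equation instead of a random one. Estimates of the advantage of greedy rules usually involve quantities that are hard to evaluate, such as the dynamic range of the residuals \cite{HM} or a minimax constant of the available sketches \cite{GMMN}. Rebrova and Needell \cite{RN} avoided this difficulty by applying the greedy rule to $s$ fresh Gaussian combinations of the equations. For this \emph{Gaussian sketched Motzkin} (GSM) method, \cite[Theorem 2.1]{RN} states that
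\begin{equation}\label{claimed}
\E\|x_k-x_*\|^2\le\Big(1-c_0\frac{\log s}{\tilde\kappa}\Big)^k\|x_0-x_*\|^2
\end{equation}
with an absolute constant $c_0>0$. We ask what the best possible replacement for $c_0\log s$ is. For sufficiently ill-conditioned matrices with large $T$, and with $F$ comparable to $T$ if $\log s\gg T$, we find it up to a factor $1+o(1)$. It is about $4\log s$ when $1\ll\log s\ll T$, and about $4T$ when $\log s\gg T$.

Sharp rates are known for the method that projects onto all $s$ sketched equations at once \cite{DR}, improving on \cite{RNblock}. There the projections are independent of the iterate, and one matrix, the expected projection, governs the analysis. The same is true of the exact formula for the mean error of randomized Kaczmarz \cite{St}. In GSM the step size depends on the direction of the residual, so a lower bound has to follow this direction over many steps. The general lower bound for matrix-vector algorithms \cite{DEM} is a worst-case bound that scales as $\sqrt{\lambda_1/\lambda_n}$. Ours is specific to GSM, holds matrix by matrix, and scales at least as $\lambda_1/\lambda_n$.

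A second line of research concerns adaptive step sizes. In the limit $s\to\infty$, a GSM step becomes a steepest descent step for $AA^\top y=b$. Akaike \cite{Ak} showed that steepest descent settles into a two-cycle that depends on the starting point, and random perturbations of its step size can make it much faster \cite{RS}. So the behavior for finite $s$ cannot be read off from this limit. Our proof extends Akaike's monotone quantity to the noisy iteration, and shows that under our assumptions the noise forces the step size to a single value. Limiting step sizes of other adaptive stochastic methods are studied in \cite{CW}, in a regime of small steps described by differential equations, and in \cite{LLP}, for a solvable model of normalized stochastic gradient descent.

\section{The method and its exact rate}

At each step, GSM draws an $m\times s$ matrix $S$ with independent $N(0,1)$ entries. It selects the column $S_i$ that maximizes $|\ip{S_i}{Ax_k-b}|$ and sets
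\[
x_{k+1}=x_k-\frac{\ip{S_i}{Ax_k-b}}{\|A^\top S_i\|^2}\,A^\top S_i .
\]

\subsection{The effective step size}

Let $L=\E\max_{j\le s}Z_j^2$, where the $Z_j$ are independent standard normal variables. Thus $L=1$ for $s=1$, and $L\sim2\log s$ as $s\to\infty$. Define $\alpha$ as the unique solution in $(0,2/\lambda_1)$ of
\begin{equation}\label{alpha}
\sum_{i=1}^n\frac{\alpha\lambda_i}{2-\alpha\lambda_i}=\frac L2 .
\end{equation}
Sums of this form are familiar from mean-square stability conditions for stochastic gradient methods \cite{FW,LLP}.

\begin{theorem}\label{flow}
For all $\beta,\delta\in(0,1)$ there is $R=R(\beta,\delta)$ with the following property. Suppose that $A$ and $s\ge1$ satisfy
\begin{gather}
T\ge R\quad\text{and}\quad\tilde\kappa\ge R\,(n+\log^2s),\label{H1}\\
\log s\le T/\beta\quad\text{or}\quad F\ge\beta T.\label{H2}
\end{gather}
Then for every $x_0$, with probability at least $1-\delta$, the GSM iterates satisfy
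\[
\big\|x_k-x_*-\exp(-k\alpha A^\top A)(x_0-x_*)\big\|\le\delta\|x_0-x_*\|
\qquad\text{for all }k\ge\frac{\delta}{\alpha\lambda_n}.
\]
\end{theorem}

Every matrix has $\tilde\kappa\ge n$, and $\tilde\kappa\ge Rn$ says that $\lambda_n$ is well below the average eigenvalue. No spectral gap or limiting spectral distribution is assumed, and isolated eigenvalues are allowed.

\subsection{The best possible convergence rate}

We call $G=\alpha\|A\|_F^2$ the \emph{gain}, so that $\alpha\lambda_n=G/\tilde\kappa$. The denominators in \eqref{alpha} lie between $2-\alpha\lambda_1$ and $2$, which gives
\begin{equation}\label{gain}
\Big(\frac1L+\frac1{2T}\Big)^{-1}\le G\le\min\{L,\,2T\}.
\end{equation}

\begin{theorem}\label{rate}
For all $\beta,\delta\in(0,1)$ there is $R$ such that \eqref{H1} and \eqref{H2} imply the following.
\begin{enumerate}
\item[(a)] For all $x_0$ and $k$,
\[
\E\|x_k-x_*\|^2\le8\exp\big(-(2-\delta)Gk/\tilde\kappa\big)\|x_0-x_*\|^2 .
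\]
\item[(b)] If $\E\|x_k-x_*\|^2\le\delta^{-1}\exp(-\rho k)\|x_0-x_*\|^2$ for all $x_0$ and $k$, then $\rho\le(2+\delta)G/\tilde\kappa$.
\item[(c)] If $\lambda_{n-1}\ge2\lambda_n$ and $x_0-x_*$ is an eigenvector of $A^\top A$ for $\lambda_n$, then for all $k$,
\[
\E\|x_k-x_*\|^2\ge\tfrac1{25}\exp\big(-(2+\delta)Gk/\tilde\kappa\big)\|x_0-x_*\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{counter}
Fix a large $n$ and let $A^\top A=\mathrm{diag}(1,\dots,1,\lambda)$. For every $s$ and all sufficiently small $\lambda$, part (c) with $\beta=\delta=1/2$ bounds the relative mean squared error from below by $\frac1{25}\exp(-5\lambda k)$. Once $\log s>5n/c_0$, this contradicts \eqref{claimed} for large $k$, even if an arbitrary prefactor is allowed there.

The argument in \cite{RN} treats the selected index as independent of $S$ when it computes $\E\|A^\top S_i\|^2=\|A\|_F^2$. The correct value is $\|A\|_F^2+(L-1)\|A^\top r\|^2/\|r\|^2$, where $r=Ax_k-b$. With this correction, the argument does prove \eqref{claimed} for $\log s\le T$.
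\end{remark}

\subsection{Proof of the theoretical results}

If Theorem~\ref{flow} failed for some $\beta,\delta$, it would fail along a sequence of instances satisfying \eqref{H2} with $T\to\infty$ and $\tilde\kappa/(n+\log^2s)\to\infty$. We fix any sequence with these properties. All limits refer to it, all estimates hold from some point of it onward, and constants $C$ may depend on $\beta,\delta$.

Normalize $\lambda_1=1$ and $\|x_0-x_*\|=1$, and put $\eta=T/L$. Then
\begin{equation}\label{basic}
\lambda_n\le n/\tilde\kappa\to0,\qquad\tilde\kappa/L^2\to\infty,\qquad\max\{\eta,\tfrac12\}\le1/\alpha\le\eta+\tfrac12 .
\end{equation}

\paragraph{One iteration.}
Let $K=\mathrm{diag}(\lambda_i)$ and $\Sigma=K^{1/2}$. Let $e_t$ be $x_t-x_*$ written in the basis of right singular vectors of $A$. We usually omit the index $t$, use a prime for time $t+1$, and write $\E_t$ for expectation given $x_0,\dots,x_t$. Set
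\[
r=\Sigma e,\quad p=r/\|r\|,\quad\mu=\ip{Kp}p,\quad\sigma=\|(K-\mu)p\|,\quad c=\mu+\eta .
\]
Note that $\sigma^2\le\mu\le1$. By rotation invariance, the sketched rows are $\Sigma g_j$ with independent standard Gaussian vectors $g_j\in\mathbb R^n$. Their residuals are $\|r\|\ip{g_j}p$. Up to sign, the selected vector is therefore
\[
g=\xi p+w,
\]
where $\xi$ is distributed as $\max_{j\le s}|Z_j|$ and $w\sim N(0,I-pp^\top)$ is independent of $\xi$. With the random step size $a=\xi^2/\|\Sigma g\|^2$,
\begin{equation}\label{update}
e'=e-aKe-\nu,\qquad\nu=\frac{\xi\|r\|}{\|\Sigma g\|^2}\Sigma w,\qquad\|e'\|^2=\|e\|^2-a\|r\|^2 .
\end{equation}
Almost surely $e'\ne0$.

We write $U\prec V$ if, for each fixed $q\ge1$, the moment $\E_t|U/V|^q$ is eventually bounded, uniformly in the current iterate. By H\"older's inequality, such relations can be added, multiplied and chained. Gaussian concentration gives
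\begin{equation}\label{G1}
\xi-\sqrt L\prec1,\qquad\|Bw\|-\|B\|_F\prec1
\end{equation}
for any matrix $B$ determined by $p$ with $\|B\|\le1$. We also have
\begin{equation}\label{G2}
\sqrt L\prec\xi\ \text{ if }s\to\infty,\qquad\|B\|_F\prec\|Bw\|\ \text{ if }\|B\|_F\to\infty\text{ uniformly in }p .
\end{equation}
The first relation follows from $\mathbb P(\xi\le\sqrt L/2)\le C\exp(-L/C)$ and $\mathbb P(\xi\le x)\le x^s$. For the second, $\E_t\exp(-x\|Bw\|^2)\le(1+2x)^{-(\|B\|_F^2-1)/2}$ for $x\ge0$. So the negative moments of $\|Bw\|^2$ are at most those of a chi-squared variable with $\|B\|_F^2-1$ degrees of freedom. We will often project out at most three directions, which lowers $\|B\|_F^2$ by at most $3$.

Expanding $\|\Sigma g\|^2=\xi^2\mu+2\xi\ip{Kp}w+\|\Sigma w\|^2$ and using $Lc=L\mu+T$, we get $\|\Sigma g\|^2-Lc\prec\sqrt{Lc}$. Projecting out $\Sigma p$ and applying \eqref{G2} gives $1\prec\|\Sigma g\|$, and hence $\sqrt{Lc}\prec\|\Sigma g\|$. Thus
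\begin{equation}\label{step}
\frac{Lc}{\|\Sigma g\|^2}-1\prec T^{-1/2},\qquad a\prec\frac1c,\qquad\E_ta=\frac{1+O(T^{-1/2})}c .
\end{equation}
Together with \eqref{update}, this yields
\begin{equation}\label{energy}
\sum_{t\ge0}a_t\|r_t\|^2\le1,\qquad\E\sum_{t\ge0}\|r_t\|^2/c_t\le2 .
\end{equation}

Let $\epsilon=\delta/3$ and $k_*=\lceil\log(1/\epsilon)/(\alpha\lambda_n)\rceil$. Let $t_*$ be the smaller of $k_*$ and the first time at which $\|e_t\|\le\epsilon$. The heart of the proof is that the step size stays close to $\alpha$, on average, until this time.

\begin{proposition}\label{main}
We have $\ \E\sum_{0\le t<t_*}|1/c_t-\alpha|=o(1/\lambda_n)$.
\end{proposition}

\begin{proof}
The term $t=0$ is at most $1/\eta$, and $\lambda_n/\eta=L/\tilde\kappa\to0$. Define the time average
\[
\Av U=\frac1{k_*}\E\sum_{1\le t<t_*}U_t ,
\]
which is an integral against a measure of mass at most one. Since $t_*$ is a stopping time, $\Av U=\Av[\E_tU]$. We must prove that $\Av|1/c-\alpha|=o(\alpha)$, and we may pass to subsequences.

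If $\eta\to\infty$, the claim holds because $c$ and $1/\alpha$ both lie in $[\eta,\eta+1]$. So assume that $\eta$ has a finite limit. Then $T\le CL$, $s\to\infty$, $\alpha\asymp1$, $k_*\asymp1/\lambda_n=\tilde\kappa/T$, and $k_*\ge L$ by \eqref{basic}. Put
\[
M=F/L\le\eta,\qquad h=1/\lfloor T^{1/4}\rfloor .
\]
By \eqref{H2}, we may assume that one of the following holds along the sequence:
\begin{itemize}
\item[(I)] $\eta\asymp1$ and $M<\sqrt h\,\eta$;
\item[(II)] $\eta\asymp1$ and $M\ge\sqrt h\,\eta$;
\item[(III)] $\eta\to0$ and $M\ge\beta\eta$.
\end{itemize}

The plan is to compare the noise of a step with the noise needed to run it backward. Step 2 shows that the backward noise has essentially no more energy than the forward noise. Steps 4 and 5 show that this is possible only if the spectral distribution of the residual hardly moves. Steps 6--8 identify the resulting step size.

\medskip\noindent\emph{Step 1: forward and backward noise.}
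By \eqref{update}, $r'=a\|r\|y$ with $y=(a^{-1}-K)p-Kw/\xi$. Put
\[
\tau=\|y\|,\qquad X=cI-K,\qquad\Delta=c'-c\in[-1,1],\qquad v=\sqrt{\sigma^2+\eta},
\]
and define $z$ and $\tilde z$ by
\begin{equation}\label{fb}
\tau p'=Xp+z,\qquad\tau p=X'p'+\tilde z .
\end{equation}
We have $\eta\le v^2\le c$, $\ip{Xp}p=\eta$ and $\|Xp\|^2=\sigma^2+\eta^2$. Also $z=(a^{-1}-c)p-Kw/\xi$, where
\[
a^{-1}-c=2\ip{Kp}w/\xi+\big(\|\Sigma w\|^2/\xi^2-\eta\big).
\]
Now $\ip{Kp}w$ is Gaussian with variance $\sigma^2$, while $\|\Sigma w\|^2-T\prec\sqrt T$ and $\xi^{-2}-L^{-1}\prec L^{-3/2}$. Therefore
\begin{equation}\label{noise}
\begin{gathered}
|a^{-1}-c|+|\ip zp|\prec v/\sqrt L,\qquad\|z+Kw/\sqrt L\|\prec L^{-1/2},\\
\|z\|-\sqrt M\prec L^{-1/2},\qquad\|z\|\prec\sqrt\eta,\qquad\tau\prec v .
\end{gathered}
\end{equation}
Since $\E\xi^{-2}-L^{-1}=\E[(\xi^2-L)^2/(L^2\xi^2)]=O(L^{-2})$, we also have
\begin{equation}\label{mean}
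\E_t\ip zp=(T-\mu)\E\xi^{-2}-\eta=O(1/L).
\end{equation}

In cases II and III, $F\to\infty$. Projecting $p$ and $Kp$ out of $y$ gives $\sqrt M\prec\tau$. In case III this means $\sqrt\eta\prec\tau$. The same holds in case II, because $\eta=\ip{y-z}p\prec\tau+L^{-1/2}\prec\tau$. As $\sigma\le\tau+\|z\|$, we obtain
\begin{equation}\label{taulow}
v\prec\tau\qquad\text{in cases II and III}.
\end{equation}

\medskip\noindent\emph{Step 2: an Akaike identity with noise.}
Let $\Phi=\|Xp\|^2-2\eta c$, a bounded function of $p$. For $\eta=0$ it is the variance $\sigma^2$ used in \cite{Ak}. Expand the squared norms of $z$ and $\tilde z$ from \eqref{fb}, and use $X'=X+\Delta I$ and $\tau\ip p{p'}=\eta+\ip zp$. This gives the exact identity
\[
\|\tilde z\|^2=\|z\|^2+\Phi'-\Phi-2\Delta\ip zp .
\]
Let $\Delta_0$ be the value that $\Delta$ would take if $p'$ were $Xp/\|Xp\|$. It is determined by $p$, and $|\Delta-\Delta_0|\le\min\{1,4\|z\|/\sigma\}\prec\sqrt\eta/v$. By \eqref{noise} and \eqref{mean}, both $\E_t[\Delta\ip zp]$ and $\E_t\|z\|^2-M$ are $O(\eta T^{-1/2})$. The increments of $\Phi$ telescope and contribute $O(1/k_*)=O(\eta/T)$ to the average. Hence
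\begin{equation}\label{budget}
\Av\big(\|\tilde z\|^2-M\big)\le Ch\eta .
\end{equation}

\medskip\noindent\emph{Step 3: control of long steps.}
We claim that
\begin{equation}\label{apriori}
\Av c^{-1}\le\Av v^{-2}\le C .
\end{equation}
Only case III needs a proof. For $t+1<t_*$ we have $a^2\tau^2\|r\|^2=\|r'\|^2\ge\lambda_n\epsilon^2$. By \eqref{energy}, the sum of $1/(a\tau^2)$ over these times is at most $Ck_*$. Since also $1/\eta\le k_*$, we get $\Av\min\{1/(a\tau^2),1/\eta\}\le C$. Using $a\tau^2\prec v^2/c$ and $c/v^2\le C/\eta$, we conclude that
\begin{equation}\label{cv}
\Av[c/v^2]\le C .
\end{equation}

It remains to handle small $c$. From
\[
\|X'p'\|\ge\ip{X'p'}p=\tau-\ip z{p'}+\Delta\,(\eta+\ip zp)/\tau
\]
and Step 1 we get $v\prec\tau\prec v'$. Let $Q$ project out $p,Kp,K^2p$. Since $\tau\tilde z=\tau^2p-X'y$,
\[
\xi\tau\,Q\tilde z=c'QKw-QK^2w .
\]
H\"older's inequality gives $\|K^2\|_F^2\ge F^3/T^2\ge\beta^2F$. Thus, for any fixed $\zeta>0$, there is an event of conditional probability at least $1-\zeta$ on which
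\[
\|QK^2w\|\ge\tfrac34\beta\sqrt F,\qquad\|QKw\|\le2\sqrt F,\qquad\xi\tau\le C_\zeta\sqrt L\,v' .
\]
On this event, $c'\le\beta/4$ implies $(v')^{-2}\le C_\zeta\|\tilde z\|^2/\eta$, with a new $C_\zeta$. By Cauchy--Schwarz, the complementary event contributes at most $C\sqrt\zeta\,v^{-2}$ to $\E_t(v')^{-2}$. Shifting time by one costs at most $1/(\eta k_*)=o(1)$, so
\begin{equation}\label{ui}
\Av\big[\one_{c\le\beta/4}\,v^{-2}\big]\le C_\zeta\Av\big[\one_{c'\le\beta/4}\,\|\tilde z\|^2/\eta\big]+C\sqrt\zeta\,\Av v^{-2}+o(1).
\end{equation}
Combine this with \eqref{budget} and \eqref{cv}, and choose $\zeta$ so that $C\sqrt\zeta\le1/2$. Since $\Av v^{-2}\le1/\eta$ is finite, \eqref{apriori} follows.

\medskip\noindent\emph{Step 4: the backward noise from below, in cases II and III.}
Split $(0,1]$ into $1/h$ intervals $J$ of length $h$. A subscript $J$ restricts a vector to the coordinates with $\lambda_i\in J$. Let $M_J=L^{-1}\sum_{\lambda_i\in J}\lambda_i^2$, and call $J$ \emph{heavy} if $M_J\ge h^2\eta$. Heavy intervals satisfy $LM_J\ge h^{-2}$, and the other intervals have total weight at most $h\eta$. Decompose
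\[
\tilde z_J=d_J\,p_J'/\|p_J'\|+\tilde z_J^\perp,\qquad\tilde z_J^\perp\perp p_J',
\]
taking $d_J=0$ if $p_J'=0$.

Let $J$ be heavy. Let $Q_J$ project onto the vectors supported on $J$ and orthogonal to $p_J,Kp_J,K^2p_J$. Then $Q_Jz=Q_Jy=-Q_JKw/\xi$. By \eqref{G1} and \eqref{G2}, the variable $\Theta_J=\|Q_Jz\|/\sqrt{M_J}$ satisfies
\begin{equation}\label{theta}
\Theta_J-1\prec h,\qquad\Theta_J^{-1}\prec1,\qquad\|p_J'\|\ge\Theta_J\sqrt{M_J}/\tau .
\end{equation}
In particular, $p_J\ne0$ almost surely at all times $t\ge1$. Put $Y_J=\Theta_J\|p_J\|/\|p_J'\|$. We claim that
\begin{equation}\label{area}
\|\tilde z_J^\perp\|\ge\sqrt{M_J}\,Y_J-2h\|z_J\|/\tau .
\end{equation}

To see this, take the orthonormal pair $f_1=p_J/\|p_J\|$, $f_2=Q_Jz/\|Q_Jz\|$ and its area form
\[
W(x,\hat x)=\ip x{f_1}\ip{\hat x}{f_2}-\ip x{f_2}\ip{\hat x}{f_1}.
\]
Let $\lambda_J$ be the midpoint of $J$, and let $E=\lambda_JI-K$, which has norm at most $h$ on these coordinates. Then $\tilde z_J=\tau p_J-(c'-\lambda_J)p_J'-Ep_J'$, so
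\[
W(\tilde z_J,p_J')=\|p_J\|\,\|Q_Jz\|-W(Ep_J',p_J').
\]
Since $f_2$ is orthogonal to $Xp_J$ and $EXp_J$, we have $|\ip{p_J'}{f_2}|\le\|z_J\|/\tau$ and $|\ip{Ep_J'}{f_2}|\le h\|z_J\|/\tau$. Hence $|W(Ep_J',p_J')|\le2h\|p_J'\|\|z_J\|/\tau$. As $|W(\tilde z_J,p_J')|\le\|\tilde z_J^\perp\|\|p_J'\|$, this proves \eqref{area}.

Squaring and summing \eqref{area} gives
\begin{equation}\label{summed}
\sum_{J\text{ heavy}}M_JY_J^2+\sum_Jd_J^2\le(1+h)\|\tilde z\|^2+8h\|z\|^2/\tau^2 .
\end{equation}
Here $\Av[\|z\|^2/\tau^2]\le C\eta$ by \eqref{noise}, \eqref{taulow} and \eqref{apriori}. Next, the sum of $\log(\|p_J\|/\|p_J'\|)$ over $1\le t<t_*$ telescopes, and it is at least the value of $\log\|p_J\|$ at time $1$. So \eqref{theta} gives
\[
\Av\log Y_J\ge-Ch-C(\log L)/k_*\ge-Ch .
\]
Average \eqref{summed}, and use \eqref{budget} and the inequality $Y^2-1\ge2\log Y+(Y-1)^2$. We obtain
\begin{equation}\label{rigid}
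\Av\Big[\sum_{J\text{ heavy}}M_J(Y_J-1)^2+\sum_Jd_J^2\Big]\le Ch\eta .
\end{equation}

\medskip\noindent\emph{Step 5: the step size does not oscillate.}
We show that in all three cases, for each fixed integer $j\ge0$,
\begin{equation}\label{still}
\Av|\Delta|\le Ch^{1/4},\qquad\Av|\ip{K^j\tilde z}{p'}|\to0 .
\end{equation}
In case I, $\Av(\|z\|^2+\|\tilde z\|^2)\le C\sqrt h$ by \eqref{noise} and \eqref{budget}. This gives the second assertion. It also gives the first, because $\eta\asymp1$ and \eqref{fb} implies
\[
\Delta\,(\eta+\ip zp)=\tau\,(\ip z{p'}-\ip{\tilde z}p).
\]

In cases II and III, the second assertion follows from \eqref{rigid} and the bound $|\ip{K^j\tilde z}{p'}|\le(\sum_Jd_J^2)^{1/2}+jh\|\tilde z\|$. For the first, compute $\tau\ip{Dp}{p'}$ from each half of \eqref{fb}, where $D$ is any diagonal matrix:
\begin{equation}\label{sym}
\ip{DXp}p+\ip{Dz}p=\ip{DX'p'}{p'}+\ip{D\tilde z}{p'} .
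\end{equation}
Let $D$ be the restriction to a heavy interval $J$, and divide by $\|p_J'\|^2$. With $\varrho=Y_J/\Theta_J$, this gives
\[
\Delta=(c-\lambda_J)(\varrho^2-1)+O\big(h(1+\varrho^2)\big)+\frac{\varrho\ip z{f_1}-d_J}{\|p_J'\|}.
\]
We have $\ip z{f_1}\prec L^{-1/2}\le h\sqrt{M_J}$. Using \eqref{theta} when $Y_J\le2$, and $|\Delta|\le1$ otherwise, we get
\[
\Delta\prec|Y_J-1|+|d_J|/\sqrt{M_J}+h .
\]
The heavy intervals have total weight at least $\sqrt h\,\eta/2$. By \eqref{rigid}, one of them satisfies $\Av[(Y_J-1)^2+d_J^2/M_J]\le C\sqrt h$. Cauchy--Schwarz now gives \eqref{still}.

We record one more consequence for case III. By \eqref{summed}, \eqref{rigid} and $Y^2\ge1-2|Y-1|$, we have $\Av(M-\|\tilde z\|^2)_+\le C\sqrt h\,\eta$. Together with \eqref{budget}, this gives
\begin{equation}\label{L1}
\Av\big|\|\tilde z\|^2-M\big|=o(\eta).
\end{equation}

\medskip\noindent\emph{Step 6: the limiting equation.}
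Writing $p^{(i)}$ for the coordinates of $p$, define measures on $[0,1]$ by
\[
\pi=\sum_i(p^{(i)})^2\,\delta_{\lambda_i},\qquad\omega=\frac1L\sum_i\lambda_i\,\delta_{\lambda_i}.
\]
Their masses are $1$ and $\eta$. By \eqref{G1} and \eqref{noise}, for each fixed $j\ge0$,
\begin{equation}\label{moments}
\tau^2\!\int\lambda^j\,d\pi'-\int\lambda^j(c-\lambda)^2\,d\pi-\int\lambda^{j+1}d\omega\prec L^{-1/2}.
\end{equation}
By \eqref{sym} with $D=K^j$, together with \eqref{noise} and \eqref{still}, also $\Av|\int\lambda^j(c-\lambda)\,d(\pi-\pi')|\to0$.

Pass to a subsequence along which $\alpha$ converges, and both $\omega$ and the distribution of $(\pi,\pi',\tau)$ under $\Av$ converge weakly. This is possible because $\tau\prec1$. We use the same letters for the limits. Almost everywhere in the limit, $c=\eta+\int\lambda\,d\pi$ is positive by \eqref{apriori}, and $(c-\lambda)(\pi-\pi')=0$. Two probability measures that agree away from one point are equal, so $\pi=\pi'$. Then \eqref{moments} becomes
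\[
\big(\tau^2-c^2+\lambda(2c-\lambda)\big)\,\pi=\lambda\,\omega .
\]
If $\tau>c$, this forces $\pi(\{0\})=0$ and $(2c-\lambda)\pi\le\omega$. Integration then gives $2c\le c$, which is impossible. Hence $\tau\le c$ almost everywhere.

Before passing to the limit, $a\tau=\|r'\|/\|r\|$, and $\epsilon\sqrt{\lambda_n}\le\|r_t\|\le1$ for $t<t_*$. Telescoping all terms except the last one gives
\[
\Av\max\{\log(a\tau),-1\}\ge\big(\log(\epsilon\sqrt{\lambda_n})-1\big)/k_*\to0 .
\]
The integrand is uniformly integrable because $\Av[a\tau]\le C\Av c^{-1}\le C$. Also $a^{-1}-c\to0$ in mean. So in the limit the nonpositive function $\max\{\log(\tau/c),-1\}$ has nonnegative integral. It follows that, almost everywhere in the limit,
\begin{equation}\label{fixed}
\tau=c,\qquad\lambda(2c-\lambda)\,\pi=\lambda\,\omega .
\end{equation}

\medskip\noindent\emph{Step 7: the largest eigenvalue forces $c\ge1/2$ in the limit.}
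An isolated eigenvalue is invisible in the limit of $\omega$, so we return to the original process. Fix $\gamma\in(0,1/2)$, and put
\[
u=\sqrt L\,p^{(1)},\qquad\Psi=\log\max\{|u|,u_0\}\in[0,\log L],\qquad\bar\tau^2=\sigma^2+\eta^2+M,
\]
where $u_0\ge1$ is a large constant depending on $\gamma$. We claim that there is $\theta_\gamma>0$ such that
\begin{equation}\label{drift}
\E_t(\Psi'-\Psi)\ge\theta_\gamma-C\,\one_{\bar\tau>1/2}\qquad\text{whenever }c\le\tfrac12-\gamma .
\end{equation}

Indeed, $\tau u'=(a^{-1}-1)u-\sqrt L\,w^{(1)}/\xi$. Since $(p^{(1)})^2\le c$, the Gaussian variable $w^{(1)}$ has variance in $[1/2,1]$. Also $\bar\tau^2\le c+\eta^2\le3/4$. By \eqref{G1}, \eqref{noise} and \eqref{moments}, outside an event of conditional probability $O(1/L)$,
\[
|a^{-1}-c|\le L^{-1/4},\qquad\tau^2\le\bar\tau^2+L^{-1/4},\qquad\tfrac12\le\sqrt L/\xi\le2 .
\]
The exceptional event affects \eqref{drift} by $o(1)$. Outside it,
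\[
|u'|\ge\tfrac13|u|-2|w^{(1)}|,\qquad|u'|\ge\tfrac12|w^{(1)}|-|u|,
\]
and if $\bar\tau\le1/2$, then also $|u'|\ge(1+\gamma)|u|-4|w^{(1)}|$.

Suppose that $|u|\ge u_0$. On the event $|w^{(1)}|>\gamma|u|/24$, the loss in $\Psi$ is at most $\log|u|$. By the Gaussian tail bound, the contribution of this event is uniformly as small as we wish if $u_0$ is large. Off this event, $\Psi'-\Psi\ge-\log4$, and $\Psi'-\Psi\ge\log(1+\gamma/2)$ if $\bar\tau\le1/2$. Suppose instead that $|u|<u_0$. Then always $\Psi'\ge\Psi$, and the event $|w^{(1)}|\ge6u_0$, whose probability is bounded below, gives $\Psi'-\Psi\ge\log2$. This proves \eqref{drift}.

Next, \eqref{still} gives $\Av|c_{t+1}-c_{t-1}|\le CT^{-1/16}$. In case III there is a second bound. By \eqref{fb},
\[
\tau_tp_{t+1}-\tau_{t-1}p_{t-1}=z_t-\tilde z_{t-1},
\]
so $|c_{t+1}-c_{t-1}|\le4(\|z_t\|+\|\tilde z_{t-1}\|)/\tau_t$. We use this for $t\ge2$, and the trivial bound $1$ for $t=1$. Cauchy--Schwarz with \eqref{noise}, \eqref{taulow}, \eqref{budget} and \eqref{apriori} shows that $\Av|c_{t+1}-c_{t-1}|\le C\sqrt{T/L}$. Taking the first bound when $T\ge L^{8/9}$ and the second otherwise, we get in every case
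\[
\Av|c_{t+1}-c_{t-1}|\le CL^{-1/18}.
\]

The weight $\chi_t=(\frac12-\gamma-\max\{c_{t-1},c_t\})_+$ is known at time $t$, and $|\chi_{t+1}-\chi_t|\le|c_{t+1}-c_{t-1}|$. Summation by parts gives
\[
\Av[\chi\,(\Psi'-\Psi)]\le(\log L)\big(1/k_*+CL^{-1/18}\big)\to0 .
\]
By \eqref{moments} and \eqref{fixed}, $\bar\tau-c\to0$ in measure, so $\Av[\chi\one_{\bar\tau>1/2}]\to0$. Now \eqref{drift} implies $\Av\chi\to0$, and \eqref{still} gives $\Av(\frac12-\gamma-c)_+\to0$. Since $\gamma$ was arbitrary, $c\ge1/2$ almost everywhere in the limit.

\medskip\noindent\emph{Step 8: identification of the step size.}
For $x>1/2$, let $\Gamma(x)=\int(2x-\lambda)^{-1}d\omega$. Along the sequence these are decreasing functions that converge pointwise, and \eqref{alpha} reads $\Gamma(1/\alpha)=1/2$. Consider a solution of \eqref{fixed} in the limit. If $c>1/2$, then
\[
c=\eta+\int\lambda\,d\pi=\int\Big(1+\frac\lambda{2c-\lambda}\Big)d\omega=2c\,\Gamma(c).
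\]
If $c=1/2$, then $\omega(\{1\})=0$, and the same computation gives $\int(1-\lambda)^{-1}d\omega\le1/2$. In both cases the limiting $\Gamma$ is less than $1/2$ on $(c,\infty)$ and greater than $1/2$ on $(1/2,c)$. Therefore $c=\lim1/\alpha$ almost everywhere.

Thus $1/c-\alpha\to0$ in measure under $\Av$. In cases I and II this variable is bounded, and we are done. In case III, it remains to show that $\Av[\one_{c\le\beta/4}\,c^{-1}]\to0$. We have $c^{-1}\le v^{-2}$ and $\Av\one_{c'\le\beta/4}\to0$. By \eqref{L1}, the first term on the right of \eqref{ui} tends to zero. By \eqref{apriori}, the second is at most $C\sqrt\zeta$. Letting $\zeta\to0$ finishes the proof.
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{flow}.}
Fix $\Lambda\ge4$, and let $P$ project onto the coordinates with $\lambda_i\le\Lambda\lambda_n$. We first treat these slow coordinates, allowing $C$ to depend on $\Lambda$. By \eqref{update},
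\[
Pe_{t+1}=(I-\alpha K)Pe_t-\phi_t,\qquad\phi_t=(a_t-\alpha)KPe_t+P\nu_t .
\]
If $\|\Sigma g\|^2$ is replaced by $Lc$ in the definition of $\nu$, the resulting vector has conditional mean zero. Testing against unit vectors, and using \eqref{step} and $Lc\ge T$, we get
\[
\|\E_tP\nu\|\le\frac{C\sqrt{\lambda_n}}T\,\frac{\|r\|}{\sqrt c},\qquad\E_t\|P\nu\|^2\le\frac{Cn\lambda_n}T\,\frac{\|r\|^2}c .
\]
Apply Proposition~\ref{main}, \eqref{step} and \eqref{energy}, together with $\max\{1/c,\alpha\}\le1/\eta$ and $1/\alpha\le2T$. This gives
\begin{align*}
\E\sum_{t<t_*}\|\E_t\phi_t\|&\le o(1)+C\sqrt{\lambda_nk_*}/T=o(1),\\
\E\sum_{t<t_*}\|\phi_t\|^2&\le C\lambda_n/\eta+Cn\lambda_n/T=C(L+n)/\tilde\kappa=o(1).
\end{align*}
By Doob's inequality, $\max_{k\le t_*}\|\sum_{t<k}\phi_t\|\to0$ in probability. On the range of $P$ we have $\|\alpha K\|\to0$ and $k_*\|\alpha K\|\le C$. Summation by parts therefore yields
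\begin{equation}\label{slow}
\max_{k\le t_*}\|Pe_k-\exp(-k\alpha K)Pe_0\|\to0\quad\text{in probability}.
\end{equation}

For the other coordinates, let $k_0=\delta/(\alpha\lambda_n)$ and $l=\lfloor k_0/\sqrt\Lambda\rfloor$. If $k_0\le k\le t_*$ and $k-l\le t<k$, then monotonicity of $\|e_t\|$ gives
\[
\|(I-P)e_k\|^2\le\frac{\|r_t\|^2}{\Lambda\lambda_n}+\|Pe_t\|^2-\|Pe_k\|^2 .
\]
For $x\ge0$ we have $\exp(-tx)-\exp(-kx)\le l/t\le2/\sqrt\Lambda$. Using \eqref{slow} and averaging over $t$, we find
\[
\max_{k_0\le k\le t_*}\|(I-P)e_k\|^2\le\frac1{l\Lambda\lambda_n}\sum_{t\ge0}\|r_t\|^2+\frac2{\sqrt\Lambda}+o_{\mathbb P}(1).
\]
By \eqref{energy} and $c\le3/\alpha$, the first term on the right has expectation at most $7/(\delta\sqrt\Lambda)$. Also $\|(I-P)\exp(-k\alpha K)\|\le\exp(-\delta\Lambda)$ for $k\ge k_0$. Since $\Lambda$ is arbitrary,
\begin{equation}\label{all}
\max_{k_0\le k\le t_*}\|e_k-\exp(-k\alpha K)e_0\|\to0\quad\text{in probability}.
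\end{equation}

Finally, let $k\ge\max\{k_0,t_*\}$. If $t_*=k_*$, then $\|\exp(-k\alpha K)e_0\|\le\epsilon$, and $\|e_k\|\le\|e_{k_*}\|\le\epsilon+o_{\mathbb P}(1)$ by \eqref{all}. If $t_*<k_*$, then $\|e_k\|\le\|e_{t_*}\|\le\epsilon$, and $\|\exp(-k\alpha K)e_0\|\le\epsilon+\exp(-\delta\Lambda)+o_{\mathbb P}(1)$ by \eqref{slow}. Since $2\epsilon<\delta$ and $\Lambda$ is arbitrary, the conclusion of the theorem holds with probability tending to one. So no sequence of counterexamples exists. \qed

\medskip\noindent{\bfseries Proof of Theorem~\ref{rate}.}
Put $\vartheta=\alpha\lambda_n=G/\tilde\kappa\le2/R$ and $k_1=\lceil1/\vartheta\rceil$. We apply Theorem~\ref{flow} with an accuracy $\delta'$ that is sufficiently small in terms of $\delta$, and take $R$ large enough that $k_1\vartheta\le1.01$.

(a) From any starting point,
\[
\E\|e_{k_1}\|^2\le\big((\exp(-k_1\vartheta)+\delta')^2+\delta'\big)\|e_0\|^2\le\exp(-(2-\delta)k_1\vartheta)\|e_0\|^2 .
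\]
Iterate this by the Markov property. Since $\|e_k\|$ is nonincreasing, an incomplete block of steps costs a factor of at most $\exp(2k_1\vartheta)\le8$.

(b) Start from a unit eigenvector for $\lambda_n$, and take $k=\lceil\log(2/\delta)/(\delta\vartheta)\rceil$. Theorem~\ref{flow} gives $\E\|e_k\|^2\ge\frac12\exp(-2k\vartheta)$. Hence $\rho k\le2k\vartheta+\log(2/\delta)\le(2+\delta)k\vartheta$.

(c) Suppose that the error lies in the cone $\|e\|\le\sqrt2\,|e^{(n)}|$. With probability at least $1-\delta'$, after $k_1$ steps its last coordinate has modulus at least $(\exp(-k_1\vartheta)-2\delta')|e^{(n)}|$, while the remaining part has norm at most $(\exp(-2k_1\vartheta)+2\delta')|e^{(n)}|$. On this event the error is again in the cone. By induction, $\E\|e_{jk_1}\|^2\ge\exp(-(2+\delta)jk_1\vartheta)\|e_0\|^2$ for all $j$. Rounding $k$ up to a multiple of $k_1$ costs a factor of at most $\exp(3k_1\vartheta)\le25$. \qed

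\section{Model matrices}

We now solve \eqref{alpha} for three families of matrices, with $n\to\infty$. In each of them, Theorem~\ref{flow} shows that GSM needs $(1+o(1))\log(1/\varepsilon)/(\alpha\lambda_n)$ iterations, from the worst starting point, to reach a fixed relative error $\varepsilon$.

\emph{One small singular value.} Let $A^\top A=\mathrm{diag}(1,\dots,1,\lambda)$ with $\lambda\,(1+n^{-1}\log^2s)\to0$. Then
\[
G\sim\frac{2nL}{2n+L},
\]
so the lower estimate in \eqref{gain} is attained. At $\log s=n$, half of the largest possible gain has been reached.

\emph{Exponential decay.} Let $\lambda_i=\exp(-(i-1)/\log n)$ and $s=\lceil n^x\rceil$ for a fixed $x>0$. Here $T\sim\log n$ and $F\sim T/2$. For fixed $\alpha<2$, the left side of \eqref{alpha} is asymptotic to $-\log n\cdot\log(1-\alpha/2)$. Hence
\[
G\sim2T\,(1-\exp(-x)).
\]
In this family saturation is visible at polynomial sketch sizes. The choice $s=n$ gives about $63\%$ of the ceiling $2T$, and $s=n^2$ gives about $86\%$.

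\emph{Square Gaussian matrices.} Let $A$ be $n\times n$ with independent $N(0,1)$ entries, and let $\log s\sim xn$. In probability, $\lambda_1\sim4n$, $T\sim n/4$, $F\sim T/2$, and $\tilde\kappa$ is of order $n^3$ \cite{Ed}. The Marchenko--Pastur law turns \eqref{alpha} into
\[
\frac G{2T}\longrightarrow\begin{cases}4x/(1+x)^2,&0<x\le1,\\1,&x\ge1.\end{cases}
\]
To leading order, the gain stops growing at $\log s=n$.

\section{Conclusions}

Under assumptions \eqref{H1} and \eqref{H2}, the Gaussian sketched Motzkin method behaves like gradient descent with the constant step size defined by \eqref{alpha}. This determines its rate with the leading constant, and shows that the gain from sketching is limited by twice the stable rank. The guarantee \eqref{claimed} is valid while $\log s$ is at most of the order of the stable rank, and it can fail beyond that range.

Our argument uses compactness and gives no explicit value of $R$. It does not cover matrices of bounded stable rank, such as the coherent model in the experiments of \cite{RN}, and we have not shown that \eqref{H2} is necessary. It would also be interesting to find the analogue of \eqref{alpha} for the sparse Gaussian sketches proposed there.

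\begin{thebibliography}{99}
\bibitem{Ag} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.
\bibitem{Ak} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.} 11, 1959.
\bibitem{CW} E. Collins-Woodfin, I. Seroussi, B. Garc\'ia Malaxechebarr\'ia, A. W. Mackenzie, E. Paquette and C. Paquette. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{DR} M. Derezi\'nski and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
\bibitem{Ed} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9, 1988.
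\bibitem{FW} A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. \emph{IEEE Trans. Acoust. Speech Signal Process.} 33, 1985.
\bibitem{GMMN} R. M. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604.
\bibitem{HM} J. Haddock and A. Ma. Greed works: an improved analysis of sampling Kaczmarz--Motzkin. arXiv:1912.03544.
\bibitem{LLP} I. Lavie, C. Lauditi and C. Pehlevan. A solvable model of adaptive learning rate rescaling: acceleration, stability \& scaling. arXiv:2610.06701.
\bibitem{MS} T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.
\bibitem{RS} M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy--Barzilai--Borwein method. \emph{Comput. Optim. Appl.} 21, 2002.
\bibitem{RN} E. Rebrova and D. Needell. Sketching for Motzkin's iterative method for linear systems. arXiv:1912.00771.
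\bibitem{RNblock} E. Rebrova and D. Needell. On block Gaussian sketching for the Kaczmarz method. arXiv:1905.08894.
\bibitem{St} S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\end{thebibliography}

\end{document}
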